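\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\G}{\boldsymbol{G}}
\renewcommand{\H}{\boldsymbol{H}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\K}{\boldsymbol{K}}
\renewcommand{\L}{\boldsymbol{L}}
\newcommand{\M}{\boldsymbol{M}}
\renewcommand{\S}{\boldsymbol{S}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Bayes Rules for Density Matrices:\\ Classification and Uniqueness}
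\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density matrix $\D$ can serve as a Bayesian prior, but there are many ways of combining it with a likelihood matrix $\L$ that reduce to the conventional Bayes rule for diagonal matrices. Warmuth and Kuzmin proved that minimizing Umegaki's quantum relative entropy plus the expected log loss yields the rule $\exp(\log\D+\log\L)$.

We strengthen this theorem to an equivalence. Among all convex, twice continuously differentiable divergences that are correct at the uniform prior, Umegaki's is the only one for which an observation is cancelled by an observation with the reciprocal likelihood. We then drop the minimization and find all smooth, basis independent rules that treat commuting matrices in the conventional way. In dimension at least three they are $\L^{\ii\tau}(\L^{p/2}\D^{p}\L^{p/2})^{1/p}\L^{-\ii\tau}$, where $p\ge0$, and $\tau=0$ for real matrices. The rule of Warmuth and Kuzmin is the endpoint $p=\tau=0$, and quantum measurement is $p=1$.

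Two further characterizations need no differentiability. Among rules that are conventional on commuting pairs, theirs is the only continuous one that ignores the order of the data, again in dimension at least three. It is also the only one with the cancellation property that obeys their MAP bound. Every other such rule exceeds the bound by an amount linear in the number of observations.
\end{abstract}

\section{Introduction}

A density matrix is a positive semidefinite matrix of trace one. Its eigenvalues form a probability vector, and its eigenvectors are the directions to which these probabilities are attached. When the directions are the coordinate axes we are in the conventional setting of a distribution over $n$ models. There the Bayes rule multiplies the prior by the likelihood of the data and divides by the sum.

Now let the prior $\D$ and the likelihood $\L$ have different eigensystems. The product $\D\L$ is no longer symmetric, and something has to take its place. Warmuth and Kuzmin \cite{W05,WK10} use
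\[
\D\odot\L=\exp(\log\D+\log\L).
\]
The trace of this matrix is the probability of the data, and the normalized matrix is the posterior. The theorem on which their calculus rests says that both are obtained by minimizing
\[
\Delta(\W,\D)-\tr(\W\log\L)
\]
over density matrices $\W$, where $\Delta$ is Umegaki's relative entropy. They also show that the rule can be chained over several observations, and that it satisfies an analog of the conventional bound in terms of the MAP estimator.

This derivation starts from a choice. The conventional relative entropy has many extensions to density matrices, and another extension leads to another rule. Nor is it clear that a Bayes rule should minimize anything. The theorem of Warmuth and Kuzmin leaves open how much of their calculus depends on these choices.

In this paper we show that very little freedom is available. First we replace $\Delta$ by an unknown divergence and ask only that observing $\L$ and then $\L^{-1}$ amounts to observing nothing. Together with the correct behavior at the uniform prior and mild regularity, this forces the divergence to be $\Delta$ (Theorem~\ref{t:converse}). The theorem of Warmuth and Kuzmin thereby becomes one direction of an equivalence.

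Next we discard the divergence. We consider all smooth, basis independent rules that behave conventionally whenever two of the matrices involved commute. For $n\ge3$ the complete list is
\begin{equation}\label{e:family}
\D\star_{p,\tau}\L=\L^{\ii\tau}\bigl(\L^{p/2}\D^{p}\L^{p/2}\bigr)^{1/p}\L^{-\ii\tau},
\qquad p\ge0,\quad \tau\in\R
\end{equation}
(Theorem~\ref{t:class}). For $p=0$ the middle factor stands for its limit $\D\odot\L$, and for real matrices $\tau=0$. Warmuth and Kuzmin point out that the collapse caused by a quantum measurement has no place in their calculus. The list explains how the two are related: the measurement update $\L^{1/2}\D\L^{1/2}$ is the point $p=1$ of the same family.

Finally we single out $\odot$ in two ways that use neither derivatives nor basis independence: by its indifference to the order of the data (Theorem~\ref{t:order}) and by the MAP bound (Theorem~\ref{t:map}).

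The closest precedent for Theorem~\ref{t:converse} is in the conventional setting. Bissiri, Holmes and Walker \cite{BHW16} show that coherence of sequential updates selects the relative entropy within the class of $f$-divergences. We do not assume any functional form. For density matrices, $\Delta$ has been characterized by data processing together with continuity, additivity and superadditivity \cite{WGE17}, and by design criteria that include the independence of subsystems \cite{V17}. Its Hessian is, up to scale, the only monotone metric for which the mixture and exponential connections are dual \cite{GS01}. Our argument stays in one fixed dimension and uses neither tensor products nor data processing. The recent minimum change principles for reversing a quantum channel \cite{BBS25,LW26} go in the same direction as \cite{WK10}: they fix a measure of change and compute its optimizer.

Members of the family \eqref{e:family} have appeared before. Leifer and Poulin \cite{LP08} use the products with $\tau=0$ and $1/p$ an integer. Ciaglia and Di Nocera \cite{CD21,CD22} study the group actions behind the rules with $\tau=0$, and for $n=2$ they determine which monotone metrics come from such actions. Our axioms resemble those for sequential products of quantum effects \cite{GG02}, where the factor $\L^{\ii\tau}$ was found by Liu and Wu \cite{LiuWu09}. The uniqueness theorems of that theory \cite{GL08,vdW18} concern products that are linear in the argument being updated, and this excludes $\odot$ from the start. To our knowledge, the completeness of the list \eqref{e:family} is new. It is proved without assuming linearity, a metric, or that the updates generate a finite dimensional group. The equation that drives the proof is a form of the classical dynamical Yang--Baxter equation, whose rational and trigonometric solutions are well known \cite{EV98}. We solve it directly.

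Section~\ref{s:facts} collects the facts we use, and Section~\ref{s:rules} defines update rules and their properties. Section~\ref{s:converse} derives the relative entropy from the cancellation property, and Section~\ref{s:class} contains the classification. The order of the data is treated in Section~\ref{s:order} and the MAP bound in Section~\ref{s:bounds}. Section~\ref{s:summary} lists the results side by side. Examples showing the role of the assumptions are in the appendix.

\section{Matrix Facts and Notation}\label{s:facts}

Matrices are $n\times n$ with $n\ge2$ and have entries in $\F$, which is either $\R$ or $\mathbb{C}$. We write $\A^\dagger$ for the conjugate transpose. For $\F=\R$, ``Hermitian'' means symmetric and ``unitary'' means orthogonal. The matrix $\E_{ab}$ has a one in position $(a,b)$ and zeros elsewhere, $[\S,\H]=\S\H-\H\S$, and $\|\cdot\|$ is the spectral norm. Unless stated otherwise, density matrices and likelihood matrices are strictly positive definite. The quantum relative entropy is
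\[
\Delta(\W,\D)=\tr\bigl(\W(\log\W-\log\D)\bigr).
\]

We rely on the following published results.
\begin{enumerate}[label=F\arabic*.,ref=F\arabic*]
\item\label{f:dk} The derivative of a smooth matrix function $\varphi$ at $\diag(s)$ multiplies entry $(a,b)$ of the direction by $\frac{\varphi(s_a)-\varphi(s_b)}{s_a-s_b}$, which is read as $\varphi'(s_a)$ if $s_a=s_b$ \cite[Chapter V]{Bh97}.
\item\label{f:gleason} Let $n\ge3$. If a bounded real function $g$ on the unit vectors of $\F^n$ has the same sum over every orthonormal basis, then $g(\uu)=\uu^\dagger\A\uu$ for a Hermitian $\A$. This is Gleason's theorem \cite{Gl57}, applied after adding a constant that makes $g$ nonnegative.
\item\label{f:group} A group with a locally compact Hausdorff topology and separately continuous multiplication is a topological group \cite{El57}. A connected, locally compact abelian group is topologically isomorphic to the product of some $\R^m$ and a compact group \cite[Theorem 9.14]{HR63}.
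\end{enumerate}
We also use three standard facts about $C^1$ vector fields. A field determines its flow. Fields with commuting flows have zero Lie bracket. If a smooth map carries two fields to two others, then it carries the bracket of the first pair to the bracket of the second.

\section{Update Rules and Their Properties}\label{s:rules}

In the conventional case the vector with components $P(M_i)P(y|M_i)$ holds everything that the Bayes rule computes. Its sum is $P(y)$ and its normalization is the posterior. We describe generalized rules in the same way.

An \emph{update rule} assigns a strictly positive definite matrix $\D\star\L$ to every prior density matrix $\D$ and every likelihood matrix $\L$. In the notation of \cite{WK10}, $\D=\D(\mathbb{M})$ and $\L=\D(\boldsymbol{y}|\mathbb{M})$. The \emph{data probability} is $\tr(\D\star\L)$, and the \emph{posterior} is
\[
\pi(\D,\L)=\frac{\D\star\L}{\tr(\D\star\L)}.
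\]
We extend the rule to unnormalized priors by $(c\D)\star\L=c(\D\star\L)$ for $c>0$. Then $(\D\star\L)\star\K$ describes two successive updates. Its trace is the product of the two data probabilities, and its normalization is the final posterior.

The following properties will be considered.
\begin{enumerate}[label=UP\arabic*.,ref=UP\arabic*]
\item\label{u:conv} Conventional case: $\D\star\L=\D\L$ if $\D$ and $\L$ commute.
\item\label{u:chain} Chaining of commuting data: $(\D\star\L)\star\K=\D\star(\L\K)$ if $\L$ and $\K$ commute.
\item\label{u:cancel} Cancellation: $(\D\star\L)\star\L^{-1}=\D$.
\item\label{u:basis} Basis independence: $(\U\D\U^\dagger)\star(\U\L\U^\dagger)=\U(\D\star\L)\U^\dagger$ for unitary $\U$.
\item\label{u:order} Order independence: $(\D\star\L)\star\K=(\D\star\K)\star\L$.
\end{enumerate}
The operation $\odot$ has all five properties. Property \ref{u:cancel} is a consequence of \ref{u:conv} and \ref{u:chain}. Note that \ref{u:chain} says nothing about likelihoods that fail to commute with each other.

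A rule that specifies only a posterior fits into this framework as well. Scale the posterior so that its determinant is $\det\D\det\L$. Any of the five properties that held up to normalization now holds exactly, and smoothness is preserved. Theorems~\ref{t:class} and~\ref{t:order} therefore apply to such rules too.

It is often easier to work with logarithms. For Hermitian $\S$ and $\H$ put
\begin{equation}\label{e:T}
T_{\H}(\S)=\log\bigl(e^{\S}\star e^{\H}\bigr).
\end{equation}
The rule is $\odot$ exactly when $T_{\H}(\S)=\S+\H$ for all $\S$ and $\H$.

\section{Deriving the Relative Entropy from the Bayes Rule}\label{s:converse}

The conventional posterior minimizes the relative entropy to the prior plus the expected log loss, and the minimum is $-\log P(y)$ \cite{Z88}. Here is the generalized statement for strictly positive definite matrices.

\begin{theorem}[Warmuth and Kuzmin {\cite[Section 9.1]{WK10}}]\label{t:wk}
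The minimum of $\Delta(\W,\D)-\tr(\W\log\L)$ over density matrices $\W$ is $-\log\tr(\D\odot\L)$. It is attained only at $(\D\odot\L)/\tr(\D\odot\L)$.
\end{theorem}

We now let the divergence vary. A \emph{divergence} is a function $\Gamma(\W,\D)\ge0$ of two density matrices with the following properties:
\begin{itemize}
\item $\Gamma(\D,\D)=0$, and $\Gamma$ is convex in $\W$.
\item $\Gamma$ and its first two derivatives with respect to $\W$ are continuous in $(\W,\D)$.
\item For all $\D$ and $\L$, the function $\Gamma(\W,\D)-\tr(\W\log\L)$ has a unique minimizer among the strictly positive definite density matrices.
\end{itemize}
If $\W$ is this minimizer and $v$ is the minimum, then the rule \emph{generated by} $\Gamma$ is $\D\star\L=e^{-v}\W$. We do not require $\Gamma$ to be basis independent.

\begin{theorem}\label{t:converse}
Let $n\ge2$, let $\Gamma$ be a divergence with $\Gamma(\W,\I/n)=\Delta(\W,\I/n)$ for all $\W$, and let $\star$ be the rule it generates. The following are equivalent.
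\begin{enumerate}[label=(\alph*)]
\item $\Gamma=\Delta$.
\item $\star=\odot$.
\item Posteriors chain on the powers of a single likelihood: $\pi(\pi(\D,\L^s),\L^t)=\pi(\D,\L^{s+t})$ for all $\D$, $\L$ and real $s,t$.
\item The rule has the cancellation property \ref{u:cancel}.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:wk} says that (a) implies (b), and (b) clearly implies (c).

\emph{(c) implies (d).} Put $\H=\log\L$ and $\W_t=\pi(\D,\L^t)$, so that $\W_0=\D$. The minimum $v(t)$ of $\Gamma(\W,\D)-t\tr(\W\H)$ is concave in $t$. It vanishes at $0$ and has the supergradient $-\tr(\W_t\H)$ at $t$. Hence
\[
v(1)=-\int_0^1\tr(\W_t\H)\,dt .
\]
Apply the same formula to the prior $\W_1$ and the likelihood $\L^{-1}$. By (c) the posteriors along the way are $\W_{1-t}$. So the final posterior is $\D$, and the minimum is $\int_0^1\tr(\W_{1-t}\H)\,dt=-v(1)$. This is \ref{u:cancel}.

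\emph{(d) implies (a).} Choose orthonormal coordinates on the traceless Hermitian matrices, and represent a density matrix $\W$ by the coordinates of $\W-\I/n$. The density matrices become an open convex set $X\subset\R^N$, with the uniform prior at the origin. Write $d(y,x)$ for $\Gamma$ in these coordinates. Let $h(y,x)$ and $q(y,x)$ be its gradient and its Hessian with respect to the first argument.

Fix $x,y\in X$, and let $\log\L$ be the traceless matrix with coordinates $h(y,x)$. By convexity, the update of $x$ by $\L$ has posterior $y$, and its minimum is $d(y,x)-\langle h(y,x),y\rangle$. By \ref{u:cancel}, the function $d(\cdot,y)+\langle h(y,x),\cdot\rangle$ is minimized at $x$, and the two minima add to zero. Thus for all $x,y\in X$,
\begin{align}
h(x,y)&=-h(y,x),\label{e:anti}\\
d(y,x)+d(x,y)&=\langle h(y,x),\,y-x\rangle.\label{e:sum}
\end{align}

In the next computation all derivatives are taken in the sense of distributions on $X\times X$, so they commute. Differentiating \eqref{e:sum} with respect to $y_k$ gives
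\[
\partial_{y_k}\bigl[d(x,y)\bigr]=\sum_i(y_i-x_i)\,q_{ik}(y,x).
\]
Now differentiate with respect to $x_j$. The left side becomes $\partial_{y_k}[h_j(x,y)]$, which is $-q_{jk}(y,x)$ by \eqref{e:anti}. The same term appears on the right, and what remains is
\begin{equation}\label{e:contract}
\sum_i(y_i-x_i)\,\partial_{x_j}\bigl[q_{ik}(y,x)\bigr]=0 .
\end{equation}
Using \eqref{e:anti} again,
\[
\partial_{x_j}\bigl[q_{ik}(y,x)\bigr]=\partial_{y_k}\partial_{x_j}\bigl[h_i(y,x)\bigr]=-\partial_{y_k}\bigl[q_{ij}(x,y)\bigr],
\]
and this is symmetric in $i$ and $j$. We may therefore exchange these two indices in the derivative in \eqref{e:contract}:
\[
\sum_i(y_i-x_i)\,\partial_{x_i}\bigl[q_{jk}(y,x)\bigr]=0 .
\]
A continuous function whose distributional derivative along a smooth vector field vanishes is constant on the integral curves of that field. Here the curves keep $y$ fixed and move the second argument along $y+e^{-t}(x-y)$, which stays in $X$. Letting $t\to\infty$ and using the continuity of $q$, we obtain
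\[
q(y,x)=q(y,y).
\]

So the Hessian does not depend on the prior, and $\Gamma(\W,\D)-\Gamma(\W,\I/n)$ is affine in $\W$. The same is true of $\Delta(\W,\D)-\Delta(\W,\I/n)$. By the assumption on the uniform prior, $\Gamma(\W,\D)-\Delta(\W,\D)$ is affine in $\W$. Both divergences have the minimum value zero at the interior point $\W=\D$. The affine function therefore vanishes there together with its gradient, and so it is zero.
\end{proof}

The assumption on the uniform prior holds for every divergence that equals the conventional relative entropy on commuting pairs. It was needed only in the last paragraph. Without it, the proof shows that cancellation forces $\Gamma$ to be the Bregman divergence of the function $\Gamma(\cdot,\I/n)$. The same proof works on the probability simplex, where it characterizes the conventional relative entropy without restricting to $f$-divergences.

If $\Gamma(\cdot,\D)$ is also defined, convex and lower semicontinuous at singular $\W$, then its values there are limits along line segments. So under the conditions of the theorem it equals $\Delta(\cdot,\D)$ there too. The version of Theorem~\ref{t:wk} for singular likelihoods in \cite{WK10} then applies unchanged.

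\section{All Rules That Chain on Commuting Data}\label{s:class}

For diagonal matrices, Property \ref{u:conv} alone fixes the rule. For general matrices it leaves the effect of the off-diagonal entries of the likelihood open. We will see that, to first order, this effect is described by a single function of one variable, and that \ref{u:chain} imposes a functional equation on it. We solve that equation first.

\begin{lemma}\label{l:fe}
Let $r:\R\setminus\{0\}\to\R$ be odd and continuously differentiable, with $r(x)=-1/x+o(1)$ as $x\to0$. Suppose that
\begin{equation}\label{e:fe}
r'(y+z)=\bigl(r(y+z)-r(y)\bigr)\bigl(r(y+z)-r(z)\bigr)
\end{equation}
whenever $y$, $z$ and $y+z$ are nonzero. Then $r(x)=-\frac p2\coth\frac{px}2$ for some $p\ge0$, where $p=0$ means $r(x)=-1/x$.
\end{lemma}

\begin{proof}
Taking $y=z$ gives $r'(x)=(r(x)-r(x/2))^2$, so $r$ is infinitely differentiable. Fix $x>0$, put $y=x-z$, and let $z\to0$. The right side of \eqref{e:fe} is
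\[
\Bigl(zr'(x)-\tfrac{z^2}{2}r''(x)+O(z^3)\Bigr)\Bigl(\tfrac1z+r(x)+o(1)\Bigr)
=r'(x)+z\Bigl(r(x)r'(x)-\tfrac12r''(x)\Bigr)+o(z).
\]
Hence $r''=2rr'$, and $r'=r^2-\beta$ on $(0,\infty)$ for a real constant $\beta$.

Near zero, $g=-1/r$ solves $g'=1-\beta g^2$ with $g(0+)=0$, and this determines $r$ on $(0,\infty)$. If $\beta<0$, then $r(x)=-\sqrt{|\beta|}\cot(\sqrt{|\beta|}\,x)$. This function has a pole at a positive $x$, which is impossible. So $\beta=p^2/4$ with $p\ge0$, and $r$ is as claimed.
\end{proof}

\begin{theorem}\label{t:class}
Let $n\ge3$. A twice continuously differentiable update rule satisfies \ref{u:conv}, \ref{u:chain} and \ref{u:basis} if and only if it is one of the rules $\star_{p,\tau}$ of \eqref{e:family}, with $p\ge0$ and $\tau\in\R$, and with $\tau=0$ if $\F=\R$. Different pairs $(p,\tau)$ give different rules.
\end{theorem}

\begin{proof}
In the notation \eqref{e:T}, the rule $\star_{p,\tau}$ is
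\begin{equation}\label{e:logfamily}
T_{\H}(\S)=
\begin{cases}
\frac1p\log\bigl(e^{\zeta\H}e^{p\S}e^{\bar\zeta\H}\bigr)\ \text{ with }\zeta=\frac p2+\ii\tau, & p>0,\\[2pt]
e^{\ii\tau\H}\,\S\,e^{-\ii\tau\H}+\H, & p=0.
\end{cases}
\end{equation}
These maps are real analytic, and the three properties can be read off. For the converse, let $\star$ be any rule as in the statement.

\medskip\noindent
\emph{The infinitesimal update.} Define
\[
\xi_{\H}(\S)=\frac{d}{dt}T_{t\H}(\S)\Big|_{t=0}.
\]
This vector field is linear in $\H$ and $C^1$ in $\S$. By \ref{u:conv} and \ref{u:chain}, its flow is $T_{t\H}$. Hence $\xi$ determines the rule. If $\H$ and $\G$ commute, then so do their flows, and the Lie bracket of $\xi_{\H}$ and $\xi_{\G}$ is zero.

Let $\S=\diag(s)$. By \ref{u:conv}, the linear map $\H\mapsto\xi_{\H}(\S)$ fixes every diagonal $\H$. By \ref{u:basis}, it commutes with conjugation by diagonal unitary matrices. Under these conjugations, the Hermitian matrices supported on $\{(a,b),(b,a)\}$, for $a<b$, form nontrivial, pairwise inequivalent irreducible representations. The commuting endomorphisms of each are the multiplications of entry $(a,b)$ by an element of $\F$. Therefore
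\begin{equation}\label{e:mult}
\xi_{\H}(\S)_{aa}=H_{aa},\qquad \xi_{\H}(\S)_{ab}=f_{ab}(s)\,H_{ab}\quad(a\ne b),
\end{equation}
where the functions $f_{ab}:\R^n\to\F$ are $C^1$ and $f_{ba}=\overline{f_{ab}}$. Also $f_{ab}(0)=1$, because $\S=\boldsymbol{0}$ commutes with every $\H$. By \ref{u:basis}, these functions determine $\xi$ everywhere.

\medskip\noindent
\emph{The bracket.} Let $s$ have distinct components. Put
\[
r_{ab}=\frac{f_{ab}(s)}{s_b-s_a}\quad(a\neq b),\qquad r_{aa}=0,\qquad (R\H)_{ab}=r_{ab}H_{ab}.
\]
Then $R\H$ is skew Hermitian, and \eqref{e:mult} says that $\xi_{\H}(\S)$ is $[R\H,\S]$ plus the diagonal part of $\H$. On pairs $(\U,s)$ with $\U$ unitary, consider the vector field
\[
\dot\U=\U\,R(\U^\dagger\H\U),\qquad \dot s_a=(\U^\dagger\H\U)_{aa}.
\]
The map $(\U,s)\mapsto\U\diag(s)\U^\dagger$ carries this field to $\xi_{\H}$. At $\U=\I$, the derivative of $\U^\dagger\G\U$ along the field is $[\G,R\H]$. So the bracket of the fields belonging to $\H$ and $\G$, evaluated at $(\I,s)$, has the components $\dot\U=\Om$ and $\dot s_a=M_{aa}$, where
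\begin{align*}
\M&=[\G,R\H]-[\H,R\G],\\
\Om&=[R\H,R\G]+R\M+\sum_e\bigl(H_{ee}\,(\partial_eR)\G-G_{ee}\,(\partial_eR)\H\bigr),
\end{align*}
and $\partial_e=\partial/\partial s_e$. The bracket of $\xi_{\H}$ and $\xi_{\G}$ at $\S$ is $[\Om,\S]$ plus the diagonal part of $\M$.

Now let $\H$ and $\G$ commute. Then $M_{aa}=0$ for all $a$, and $\Omega_{ab}=0$ for $a\ne b$. To write this out, put $w_{acb}=H_{ac}G_{cb}-G_{ac}H_{cb}$. We have
\[
M_{ab}=-\sum_c(r_{ac}+r_{cb})\,w_{acb},\qquad
[R\H,R\G]_{ab}=\sum_c r_{ac}r_{cb}\,w_{acb},\qquad
\sum_cw_{acb}=0 .
\]
Add $r_{ab}^2\sum_cw_{acb}=0$ to $\Omega_{ab}$. The coefficient of $w_{acb}$ becomes $(r_{ab}-r_{ac})(r_{ab}-r_{cb})$, which vanishes for $c=a$ and for $c=b$. Thus, for all commuting $\H,\G$ and all $a\ne b$,
\begin{align}
\sum_{c\ne a,b}(r_{ab}-r_{ac})(r_{ab}-r_{cb})\,w_{acb}
+\sum_e(\partial_er_{ab})\,(H_{ee}G_{ab}-G_{ee}H_{ab})&=0,\label{e:off}\\
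\sum_c(r_{ac}+r_{ca})\,w_{aca}&=0.\label{e:diag}
\end{align}

\medskip\noindent
\emph{Choosing commuting pairs.} Let $a,b,c$ be distinct indices. This is where $n\ge3$ is used.

First take $\G=\E_{ab}+\E_{ba}$, and let $\H$ be $\E_{cc}$ or $\I$. In both cases the first sum in \eqref{e:off} is zero. We obtain $\partial_cr_{ab}=0$ and $\sum_e\partial_er_{ab}=0$. The same two equations then hold for $f_{ab}$, and by continuity they hold on all of $\R^n$. So $f_{ab}$ depends only on $s_a-s_b$. Applying \ref{u:basis} to permutation matrices, we find a single $C^1$ function $f$ with
\[
f_{ab}(s)=f(s_a-s_b),\qquad f(-x)=\overline{f(x)},\qquad f(0)=1 .
\]
Consequently $r_{ab}=r(s_a-s_b)$, where $r(x)=-f(x)/x$.

Next take $\H=\E_{ac}+\E_{ca}+\E_{bb}$, and let $\G$ have ones on $\{a,b,c\}\times\{a,b,c\}$ and zeros elsewhere. These commute, since $\H\G=\G\H=\G$. In the first sum of \eqref{e:off} only $w_{acb}=1$ contributes, and in the second only $e=b$. Hence
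\[
(r_{ab}-r_{ac})(r_{ab}-r_{cb})+\partial_br_{ab}=0 .
\]
With $y=s_a-s_c$ and $z=s_c-s_b$, this is equation \eqref{e:fe} for $r$.

Finally, if $\F=\mathbb{C}$, put $\Z=\E_{ab}+\E_{bc}+\E_{ca}$ and take $\H=\Z+\Z^\dagger$ and $\G=\ii(\Z-\Z^\dagger)$. These commute because $\Z$ is normal. The only nonzero values of $w_{aea}$ are $w_{aba}=-2\ii$ and $w_{aca}=2\ii$. Since $r_{ab}+r_{ba}=2\ii\operatorname{Im}r_{ab}$, equation \eqref{e:diag} gives
\[
\operatorname{Im}r(s_a-s_b)=\operatorname{Im}r(s_a-s_c).
\]
So $\operatorname{Im}r$ is a constant $\tau$. If $\F=\R$, then $r$ is real and we put $\tau=0$.

\medskip\noindent
\emph{Identifying the rule.} Equation \eqref{e:fe} is unchanged when a constant is subtracted from $r$, so it holds for $\operatorname{Re}r$. The function $\operatorname{Re}f$ is even and $C^1$ with value one at zero. Hence $\operatorname{Re}r$ is odd and equals $-1/x+o(1)$ near zero. Lemma~\ref{l:fe} yields
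\begin{equation}\label{e:f}
f(x)=\frac{px}{2}\coth\frac{px}{2}-\ii\tau x
\end{equation}
for some $p\ge0$, where the first term is $1$ if $p=0$.

We compute the same function for the rule \eqref{e:logfamily}. For $p=0$ it is $1-\ii\tau x$. For $p>0$, Fact~\ref{f:dk} shows that entry $(a,b)$ of $\H$ is multiplied by
\[
\bigl(\zeta e^{ps_b}+\bar\zeta e^{ps_a}\bigr)\,\frac{s_a-s_b}{e^{ps_a}-e^{ps_b}},
\]
which is \eqref{e:f} at $x=s_a-s_b$. So $\star$ and $\star_{p,\tau}$ have the same vector fields, and therefore they are the same rule. Different parameters give different functions \eqref{e:f}.
\end{proof}

Linearity in the prior, which a quantum measurement must have, corresponds to $p=1$. To see this, differentiate $\D\star_{p,\tau}e^{t\H}$ at $t=0$ for $\D=\diag(d_1,\dots,d_n)$. Entry $(1,2)$ of $\H$ is multiplied by a number whose real part is
\[
\frac{d_1-d_2}{x}\operatorname{Re}f(x),\qquad x=\log\frac{d_1}{d_2}.
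\]
This expression is symmetric in $d_1,d_2$. It equals $d_1$ when $d_2=d_1$, and it tends to $pd_1/2$ as $d_2\to0$. If it is linear, then it must be $(d_1+d_2)/2$, and so $p=1$. Conversely, the rules $\L^{1/2+\ii\tau}\D\L^{1/2-\ii\tau}$ are linear in $\D$.

\section{Chaining in Either Order}\label{s:order}

The conventional posterior does not depend on the order in which two likelihood vectors are applied. Property \ref{u:chain} asks this only of commuting likelihood matrices. If we ask it of all pairs, then neither differentiability nor basis independence is needed. The last step of the proof is the usual way of deducing linearity from Gleason's theorem, as in the Mackey--Gleason problem \cite{BW92}.

\begin{theorem}\label{t:order}
Let $n\ge3$, and let $\star$ satisfy \ref{u:conv} and \ref{u:order}. If $\D\star\L$ is continuous in $\L$ for each $\D$, then $\star=\odot$.
\end{theorem}

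\begin{proof}
Write $\S\oplus\H=T_{\H}(\S)$. By \ref{u:conv}, $\S\oplus\H=\S+\H$ for commuting matrices. In particular $\boldsymbol{0}\oplus\H=\H$ and $\S\oplus(-\S)=\boldsymbol{0}$. Property \ref{u:order} reads
\[
(\S\oplus\H)\oplus\G=(\S\oplus\G)\oplus\H .
\]
Taking $\S=\boldsymbol{0}$ shows that $\oplus$ is commutative. It is associative because
\[
(\S\oplus\H)\oplus\G=(\H\oplus\S)\oplus\G=(\H\oplus\G)\oplus\S=\S\oplus(\H\oplus\G).
\]
So the Hermitian matrices form an abelian group under $\oplus$. The operation is continuous in its second argument, and by commutativity also in its first.

By Fact~\ref{f:group}, this group is topologically isomorphic to the product of some $\R^m$ and a compact group. The $k$-fold sum of $\S$ with itself is $k\S$, which is unbounded unless $\S=\boldsymbol{0}$. Hence the compact factor is trivial. We obtain a homeomorphism $\phi$ from the Hermitian matrices onto $\R^m$ with
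\[
\phi(\S\oplus\H)=\phi(\S)+\phi(\H).
\]

The map $\phi$ is continuous and additive on commuting matrices. So for every eigendecomposition,
\[
\phi\Bigl(\sum_a s_a\uu_a\uu_a^\dagger\Bigr)=\sum_as_a\,\phi(\uu_a\uu_a^\dagger).
\]
Each component of $\uu\mapsto\phi(\uu\uu^\dagger)$ is bounded, and its sum over any orthonormal basis is the corresponding component of $\phi(\I)$. By Fact~\ref{f:gleason}, $\phi_j(\uu\uu^\dagger)=\uu^\dagger\A_j\uu$ for some Hermitian $\A_j$. Thus $\phi_j(\S)=\tr(\A_j\S)$, and $\phi$ is linear. Now $\phi(\S\oplus\H)=\phi(\S+\H)$, and since $\phi$ is injective, $\S\oplus\H=\S+\H$.
\end{proof}

In particular, every rule $\star_{p,\tau}$ with $(p,\tau)\ne(0,0)$ depends on the order of the data.

\section{Bounds}\label{s:bounds}

Conventionally, $-\log P(y)$ is at most $\min_i\bigl(-\log P(M_i)-\log P(y|M_i)\bigr)$. In the generalized MAP bound of \cite[Section 9.3]{WK10}, the minimum runs over unit vectors. For a rule $\star$, a prior $\D$ and likelihoods $\L_1,\dots,\L_m$ applied in this order, define the \emph{excess} over that bound as
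\[
-\log\tr\bigl((\cdots(\D\star\L_1)\cdots)\star\L_m\bigr)
\;-\;\min_{\|\uu\|_2=1}\Bigl(-\uu^\dagger(\log\D)\uu-\sum_{t=1}^m\uu^\dagger(\log\L_t)\uu\Bigr).
\]
The MAP bound says that the excess of $\odot$ is never positive. We measure the distance of another rule from $\odot$ by
\[
\varepsilon(\star)=\sup_{\D,\L}\bigl\|\log(\D\star\L)-\log\D-\log\L\bigr\|\in[0,\infty].
\]
The next theorem shows that this distance determines the worst excess per observation within a factor of three. It makes no regularity assumption at all.

\begin{theorem}\label{t:map}
Let $n\ge2$, and let $\star$ satisfy \ref{u:conv} and \ref{u:cancel}. The excess on $m\ge1$ observations is at most $m\,\varepsilon(\star)$. For every $c<\varepsilon(\star)$ there are three likelihood matrices whose $k$-fold repetition, starting from the uniform prior, has excess at least $ck-\log n$ for all $k\ge1$. In particular, $\star$ obeys the MAP bound if and only if $\star=\odot$.
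\end{theorem}

\begin{proof}
Let $\S_m$ be the logarithm of the unnormalized matrix after $m$ updates. It differs from $\log\D+\sum_t\log\L_t$ by at most $m\,\varepsilon(\star)$ in spectral norm. Since $\log\tr e^{\S_m}$ is at least the largest eigenvalue of $\S_m$, the upper bound follows.

For the lower bound, choose $\S$ and $\H$ such that $\E=\S+\H-T_{\H}(\S)$ has norm greater than $c$. By \ref{u:cancel}, replacing $(\S,\H)$ with $(T_{\H}(\S),-\H)$ replaces $\E$ with $-\E$. So we may assume that the largest eigenvalue of $\E$ exceeds $c$.

Apply the likelihoods $e^{\S}$, $e^{\H}$ and $e^{-T_{\H}(\S)}$ in this order. By \ref{u:conv}, the unnormalized matrix passes through
\[
\tfrac1n\I\;\longrightarrow\;\tfrac1ne^{\S}\;\longrightarrow\;\tfrac1ne^{T_{\H}(\S)}\;\longrightarrow\;\tfrac1n\I .
\]
After $k$ rounds the data probability is therefore one, while the logarithms of the likelihoods add up to $k\E$. The excess is the largest eigenvalue of $k\E-(\log n)\I$, which is at least $ck-\log n$.
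\end{proof}

The sequence in the proof shows what goes wrong with any other rule. The summed log likelihoods favor one direction more with every round, yet the rule returns to the uniform prior each time.

\section{Summary of the Characterizations}\label{s:summary}

The table lists the assumptions and the conclusion of each result.

\begin{center}
\small
\begin{tabular}{lllll}
Theorem & Properties & Regularity & Dimension & Conclusion\\
\hline
\ref{t:converse} & \ref{u:cancel}, generated by $\Gamma$, & $\Gamma$ is $C^2$ in $\W$ & $n\ge2$ & $\Gamma=\Delta$ and $\star=\odot$\\
 & $\Gamma(\cdot,\I/n)=\Delta(\cdot,\I/n)$ & & & \\
\ref{t:class} & \ref{u:conv}, \ref{u:chain}, \ref{u:basis} & $\star$ is $C^2$ & $n\ge3$ & $\star=\star_{p,\tau}$\\
\ref{t:order} & \ref{u:conv}, \ref{u:order} & continuous in $\L$ & $n\ge3$ & $\star=\odot$\\
\ref{t:map} & \ref{u:conv}, \ref{u:cancel}, MAP bound & none & $n\ge2$ & $\star=\odot$
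\end{tabular}
\end{center}

Appendix~\ref{a:examples} shows that Theorem~\ref{t:converse} fails for divergences that only have a locally Lipschitz gradient. It also fails if only the posterior is required to cancel. None of the three properties in Theorem~\ref{t:class} can be dropped, and both Theorem~\ref{t:class} and Theorem~\ref{t:order} are false for $n=2$.

\section{Conclusions}

Warmuth and Kuzmin obtained their Bayes rule from Umegaki's relative entropy. We have shown that the implication can be reversed, and that the rule is also forced by order independence or by the MAP bound. For real matrices and $n\ge3$, the smooth, basis independent rules that chain on commuting data form a half line. The operation $\odot$ lies at its end and is the only point with these additional properties. The measurement update lies at $p=1$ and is the only point that is linear in the prior.

Three questions remain open. We do not know whether continuity suffices in Theorem~\ref{t:class}, as it does in Theorem~\ref{t:order}. We have not classified the rules that satisfy \ref{u:conv} and \ref{u:chain} but depend on the basis. Finally, our priors have full rank, and it would be interesting to know which axioms force the range intersection property of $\odot$ for singular priors.

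\appendix
\section{Examples for the Assumptions}\label{a:examples}

\paragraph{Other divergences.}
Use the coordinates from the proof of Theorem~\ref{t:converse}, and note that $N\ge2$. Let $\nu$ be an even function on $\R^N$ with $\nu(0)=0$ and a locally Lipschitz gradient. Put
\[
d(y,x)=\Delta(y,x)+\eta\bigl(\nu(y-x)-\nu(y)+\nu(x)+\langle\nabla\nu(x),y-x\rangle\bigr).
\]
The added term vanishes for $x=0$, and it vanishes together with its gradient at $y=x$. By Fact~\ref{f:dk}, the Hessian of $\Delta$ in $y$ is at least the identity. So for small $\eta>0$ the function $d$ is nonnegative and strictly convex in $y$. The minimizers that define its rule are interior, because $\Delta$ has infinite slope at the boundary and the added term is Lipschitz in $y$.

The added term has gradient $\eta(\nabla\nu(y-x)-\nabla\nu(y)+\nabla\nu(x))$. This is identically zero only if $\nu$ is quadratic. It always satisfies \eqref{e:anti}, which is the cancellation of the posterior. Equation \eqref{e:sum} reduces to Euler's identity $2\nu(v)=\langle\nabla\nu(v),v\rangle$.

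For $\nu(v)=|v|^4$ we thus obtain a smooth divergence other than $\Delta$ whose posteriors cancel. For $\nu(v)=v_1^4/|v|^2$, both equations hold and the rule satisfies \ref{u:cancel} in full. This second $d$ has a locally Lipschitz gradient but no continuous Hessian. It is modeled on the dually flat Finsler metrics of \cite{Sh06}.

\paragraph{The three properties in Theorem~\ref{t:class}.}
The rule $\D\odot\L^2$ has \ref{u:chain} and \ref{u:basis} but not \ref{u:conv}. The rule $\D^{1/2}\L\D^{1/2}$ has \ref{u:conv} and \ref{u:basis}. Its function in \eqref{e:mult} is $f(x)=(x/2)/\sinh(x/2)$, so it is not on the list.

For the third property, let $\A=\E_{12}-\E_{21}$ and
\[
T_{\H}(\S)=\S+\H+\tr\bigl(\A[\S,\H]\bigr)\,\E_{33}.
\]
Property \ref{u:conv} is clear. Property \ref{u:chain} holds because $\tr(\A[\E_{33},\G])=\tr([\A,\E_{33}]\G)=0$ for all $\G$. This rule violates the first equation of \eqref{e:mult}, so it is not on the list.

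\paragraph{Dimension two.}
Let $n=2$. Identify the traceless parts of $\S$ and $\H$ with vectors $s,h$ in $\R^2$ or $\R^3$. The matrices commute exactly when these vectors are linearly dependent, and unitary conjugation acts on the vectors by orthogonal maps. In both examples below, the traces of $\S$ and $\H$ are simply added.

Let $\alpha$ be a smooth, compactly supported, nonzero function on $(0,\infty)$. On the traceless parts, let $T_{\H}$ be the time one flow of the bounded vector field
\[
\xi_h(s)=h+\alpha(|s|^2)\bigl(|s|^2h-\langle s,h\rangle s\bigr).
\]
This rule is smooth and satisfies \ref{u:conv}, \ref{u:chain} and \ref{u:basis}. It is not analytic, so it is not on the list \eqref{e:family}.

Finally, let $\kappa$ be a positive, even, continuous and nonconstant function on the unit sphere. Put $\phi(s)=\kappa(s/|s|)\,s$ and $\phi(0)=0$. This homeomorphism is linear on each line through the origin but is not additive. Hence $\phi^{-1}(\phi(s)+\phi(h))$ defines a continuous rule that satisfies \ref{u:conv} and \ref{u:order} and differs from $\odot$.

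\end{document}
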